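# SHARP LIMITS ON THE VISCOSITY TERM IN AN EXPLICIT ALGORITHM FOR THE SPLIT VARIATIONAL INCLUSION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Zhang and Xu for split variational inclusion and fixed point problems uses a strongly monotone $k$-Lipschitzian operator $F$ with weight $\mu$ and a Lipschitzian operator $V$ with weight $\gamma$. We ask, for given $F$ and $V$, how large $\gamma$ can be if their strong convergence theorem is to hold for all problem data. For affine operators we find the exact threshold, which is given by a numerical radius computed on lines and planes. For nonlinear operators in dimension at least two, the theorem fails whenever $\gamma\,\mathrm{Lip}(V)>3\mu k$. An example shows that the constant $3$ is optimal. The optimal constant for affine operators is $2$.

*2020 Mathematics Subject Classification:* 47H09, 47J25, 47A12.

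*Keywords:* Split variational inclusion, viscosity approximation, nonexpansive mapping, numerical radius.

## 1. Introduction

Consider real Hilbert spaces $H=H_1$ and $H_2$, maximal monotone operators $B_i$ on $H_i$ with resolvents $J_\lambda^{B_i}$, and a bounded linear operator $A:H_1\to H_2$. The *split variational inclusion problem* [3, 11] asks for a point of
$$\Gamma=\{x\in H:\ 0\in B_1x,\ 0\in B_2Ax\}.$$
We also fix a nonexpansive mapping $S:H\to H$ and assume that $\Omega=Fix(S)\cap\Gamma$ is nonempty. For $\lambda>0$ and $0<\beta<1/\|A\|^2$, put
$$U=J_\lambda^{B_1}\big(I+\beta A^*(J_\lambda^{B_2}-I)A\big).$$

Building on Moudafi's viscosity method [10], Kazmi and Rizvi [6] approximated a point of $\Omega$ by
$$u_n=Ux_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Su_n,\tag{1.1}$$
where $f$ is a strict contraction.

In 2015, Zhang and Xu [16] merged this scheme with that of Tian [13]. Let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone, let $V$ be Lipschitzian with least Lipschitz constant $\alpha$, and let $\mu,\gamma>0$. Their algorithm is
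$$u_n=Ux_n,\qquad x_{n+1}=\alpha_n\gamma Vx_n+(I-\mu\alpha_nF)Su_n,\tag{1.2}$$
with steps satisfying
$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.3}$$
For $\gamma\alpha<\mu(\eta-\mu k^2/2)$, they proved that $\{x_n\}$ and $\{u_n\}$ converge strongly to the unique $\tilde x\in\Omega$ such that
$$\langle(\gamma V-\mu F)\tilde x,x-\tilde x\rangle\le0,\qquad\forall x\in\Omega.\tag{1.4}$$

Given $F$, $V$ and $\mu$, we call $\gamma$ *admissible* if this conclusion holds for all data $H_2,A,B_1,B_2,S,\lambda,\beta$ as above, all steps (1.3) and all $x_0$. We call a Lipschitzian mapping $f$ admissible if the same is true of (1.1), which is the case $F=I$, $V=f$, $\mu=\gamma=1$.

The recursion does not change when $(\mu,\gamma,\alpha_n)$ is replaced by $(t\mu,t\gamma,\alpha_n/t)$. Taking $t$ small and discarding finitely many steps, one sees that $\gamma$ is admissible whenever
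$$\gamma\alpha<\mu\eta.\tag{1.5}$$
For self-adjoint linear $F$ this is the range of Marino and Xu [8]. Suzuki [12] extended the viscosity method to Meir–Keeler contractions, and Kohlenbach and Pinto [7] made his result quantitative. Such mappings are still nonexpansive. We know of no earlier result that determines the range for a given pair $(F,V)$.

One cannot allow equality in (1.5) for all pairs, since $U=I$ and $f=S=-I$ give $x_{n+1}=-x_n$. This obstruction belongs to the algorithm, which evaluates $V$ at $x_n$ and $F$ at $Su_n$. Yamada's method [15], applied to the single operator $\mu F-\gamma V$, needs only the strong monotonicity of that operator.

In this paper we determine how far (1.5) can be exceeded.

* For affine $F$ and $V$, let $w$ be the number defined in (2.3). Then $\gamma$ is admissible if $\gamma w<\mu$, and is not if $\gamma w>\mu$ (Theorem 3.3).
* If $\dim H\ge2$, every admissible $\gamma$ satisfies $\gamma\alpha\le3\mu k$ (Theorem 3.4).
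* In every such space, the supremum of the Lipschitz constants of admissible mappings $f$ is exactly $3$. Among affine mappings it is exactly $2$ (Theorems 3.3–3.5).
* For complex-affine operators on a complex Hilbert space, $\gamma$ is admissible if and only if $\gamma w<\mu$ (Theorem 4.2).

Several ideas in the proofs are classical. Nonexpansive dynamics is isometric on its limit sets (see [4]), and means of orbits are almost fixed [2]. We also use correctors from the method of averaging. For complex-linear operators, Ando's theorem [1] is an earlier link between the numerical radius and telescoping quadratic inequalities.

## 2. Preliminaries

The assumptions on $F$ and $V$ made above remain in force. The letter $C$ denotes constants that may change from line to line. Recall that a variational inequality with a Lipschitzian strongly monotone operator has exactly one solution on each nonempty closed convex set.

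**Lemma 2.1.** ([5]) *If $T:H\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 2.2.** ([14]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\sum|\delta_n|<\infty$. Then $a_n\to0$.*

**Lemma 2.3.** *The mappings $U$ and $T=SU$ are nonexpansive, and $Fix(T)=\Omega$. Every nonexpansive $T$ with a fixed point arises in this way.*

*Proof.* Put $R=I-J_\lambda^{B_2}$ and $G=I-\beta A^*RA$. Since $R$ is firmly nonexpansive,
$$\|Gx-Gy\|^2\le\|x-y\|^2-\beta\|RAx-RAy\|^2.$$
So $U$ and $T$ are nonexpansive. For $p\in\Omega$, firm nonexpansiveness of $J_\lambda^{B_1}$ gives
$$\|Tx-p\|^2\le\|x-p\|^2-\beta\|RAx\|^2-\|Ux-Gx\|^2.$$
If $Tx=x$, then $RAx=0$ and $x=Gx=Ux=Sx$, so $x\in\Omega$. The inclusion $\Omega\subset Fix(T)$ is clear. For the last assertion take $A=I$, $B_1=B_2=0$ and $S=T$. □

Thus (1.2) can be written as
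$$x_{n+1}=Tx_n+\alpha_nh_n,\qquad h_n=\gamma Vx_n-\mu FTx_n.\tag{2.1}$$

Let $H_{\mathbb C}$ be the complexification of $H$. We extend $\langle\cdot,\cdot\rangle$ so that it is linear in the first variable and conjugate-linear in the second. We write $[z,z']=\langle z,\overline{z'}\rangle$ for the bilinear extension.

**Definition 2.4.** A string $Y=(y_0,\dots,y_N)\in H^{N+1}$ is *stationary* if $\langle y_j,y_l\rangle=\langle y_{j+1},y_{l+1}\rangle$ for $0\le j,l<N$. Let $\rho_N$ be the least nonnegative number such that
$$\sum_{j=0}^{N-1}\langle V(p+y_j)-Vp,y_{j+1}\rangle\le\rho_N\sum_{j=1}^{N}\langle F(p+y_j)-Fp,y_j\rangle\tag{2.2}$$
for all $p\in H$ and all stationary strings. Put $\rho=\inf_{N\ge1}\rho_N$.

If $F$ and $V$ are affine, with linear parts $F_0$ and $V_0$, put
$$w=\sup\left\{\frac{|\langle V_0z,z\rangle|}{\operatorname{Re}\langle F_0z,z\rangle}:\ 0\ne z\in H_{\mathbb C},\ \ z\in H\text{ or }[z,z]=0\right\}.\tag{2.3}$$

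Both $\rho$ and $w$ are at most $\alpha/\eta$. The unit vectors with $[z,z]=0$ are the vectors $z=(v_1-iv_2)/\sqrt2$ with $v_1,v_2\in H$ orthonormal. Identify the plane spanned by $v_1,v_2$ with $\mathbb C$ in the usual way. A real-linear operator $G$ on this plane has the form
$$Gy=ay+b\bar y,\qquad a=\langle Gz,z\rangle,\qquad\|G\|=|a|+|b|.\tag{2.4}$$
The extreme values of $\langle Gy,y\rangle$ on the unit circle are $\operatorname{Re}a\pm|b|$. If $\zeta$ is a root of unity of order $N\ge3$, then
$$\frac1N\sum_{j=0}^{N-1}\langle G(\zeta^jy),\zeta^{j+l}y\rangle=\operatorname{Re}(a\bar\zeta^{\,l})\,|y|^2.\tag{2.5}$$

We shall also use a normal form. After multiplication by a number of modulus one, any $z\in H_{\mathbb C}$ satisfies $[z,z]\ge0$, that is,
$$z=x+iy,\qquad x\perp y,\qquad\|x\|^2-\|y\|^2=|[z,z]|.\tag{2.6}$$

Below, $\int$ denotes the mean over $t\in[0,2\pi]$.

**Lemma 2.5.** *Let $(y_0,\dots,y_N)$ be stationary with $\|y_0\|=1$, and put $z=z(t)=\sum_{j=1}^Ne^{-ijt}y_j$. Then*
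$$\int\|z\|^2=N,\qquad|\sin t|\,|[z,z]|\le2\|z\|.\tag{2.7}$$
*Moreover, if $N\ge2$ and $v\in H$ is a unit vector, then*
$$\sum_{j=0}^{N-2}\Big(\langle y_{j+2}-y_j,v\rangle^2-\tfrac12\|y_{j+2}-y_j\|^2\Big)\le20\sqrt N.\tag{2.8}$$

*Proof.* The equality is Parseval's identity. Put $z'=\sum_{j=1}^Ne^{-ijt}y_{j-1}$. Stationarity gives $\|z'\|=\|z\|$ and $[z',z']=[z,z]$. Also $e^{it}z'-z=y_0-e^{-iNt}y_N$. Hence
$$|e^{2it}-1|\,|[z,z]|=|[e^{it}z'-z,e^{it}z'+z]|\le4\|z\|,$$
which proves (2.7).

Next put $s=\sum_{j=0}^{N-2}e^{-ijt}(y_{j+2}-y_j)$. Then $\|s-(e^{2it}-1)z\|\le4$, so (2.7) gives $|[s,s]|\le24\|z\|+16$. The normal form (2.6) shows that
$$|\langle s,v\rangle|^2\le\tfrac12\|s\|^2+\tfrac12|[s,s]|.$$
Integrating, we see that the left side of (2.8) is at most $12\sqrt N+8$. □

Now let $\{x_n\}$ satisfy (2.1) and (1.3). Fix $p\in\Omega$ and put $y_n=x_n-p$ and $m_n=1+\|y_n\|^2$. Then $\|h_n\|=O(\sqrt{m_n})$ and
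$$\|y_{n+1}\|^2\le\|y_n\|^2+2\alpha_n\langle h_n,y_{n+1}\rangle.\tag{2.9}$$
For each fixed $j$, we also have $\|y_{n+j}\|\le\|y_n\|+o(\sqrt{m_n})$.

**Definition 2.6.** For real sequences we write $a_n\preceq b_n$ if there are numbers $\Psi_n=O(m_n)$ with
$$a_n\le b_n+\Psi_n-\Psi_{n+1}+o(m_n).$$

This relation is transitive and is preserved by nonnegative linear combinations. If $a_n=O(m_n)$, then $a_n\preceq a_{n+j}\preceq a_n$ for each fixed $j$. In particular,
$$a_n\preceq\frac1N\sum_{j=0}^{N-1}a_{n+j}.\tag{2.10}$$

The next lemma transfers inequalities from stationary strings to the iterates. It does not assume that the iterates are bounded.

**Lemma 2.7.** *Let $Q:H^{N+1}\to\mathbb R$ be nonpositive on stationary strings, and suppose that*
$$|Q(Y)-Q(Y')|\le C(\|Y\|+\|Y'\|)\|Y-Y'\|.$$
*Then $Q(y_n,\dots,y_{n+N})\preceq\varepsilon\|y_n\|^2$ for every $\varepsilon>0$.*

*Proof.* For a string $Y=(v_0,\dots,v_N)$, let $\Delta(Y)$ be the sum of the absolute values of
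$$\|v_j\|^2-\|v_{j+1}\|^2,\qquad\|v_j-v_l\|^2-\|v_{j+1}-v_{l+1}\|^2\qquad(0\le j,l<N).\tag{2.11}$$
Then $\Delta(Y)=0$ exactly when $Y$ is stationary.

Let $0<\varepsilon'<1$. Every string lies in a subspace of $H$ of dimension $\min\{N+1,\dim H\}$. By compactness in this dimension and homogeneity, there is $\delta>0$ such that $\Delta(Y)\le\delta\|Y\|^2$ puts $Y$ within $\varepsilon'\|Y\|$ of a stationary string. In that case $Q(Y)\le3C\varepsilon'\|Y\|^2$. Otherwise, comparison with the zero string gives $Q(Y)\le C\Delta(Y)/\delta$. Thus, for all $Y$,
$$Q(Y)\le3C\varepsilon'\|Y\|^2+C\Delta(Y)/\delta.$$

Apply this to $Y_n=(y_n,\dots,y_{n+N})$. By (2.1) and nonexpansiveness, the negative part of each number in (2.11) is $o(m_n)$. Each of these numbers also has the form $\Psi_n-\Psi_{n+1}$ with $\Psi_n=O(m_n)$. Therefore $\Delta(Y_n)\preceq0$. Since $\|Y_n\|^2\le(N+1)\|y_n\|^2+o(m_n)$, it remains to take $\varepsilon'$ small. □

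**Lemma 2.8.** *Suppose that $\{x_n\}$ is bounded. Let $r_n\ge0$ satisfy $r_{n+1}\le r_n+\alpha_na_n+\delta_n$, where $\sum|\delta_n|<\infty$. If there is $c>0$ such that $a_n\preceq-cr_n+\varepsilon$ for every $\varepsilon>0$, then $r_n\to0$.*

*Proof.* Fix $\varepsilon$ and the corresponding bounded sequence $\{\Psi_n\}$. Put $E_n=r_n+\alpha_n\Psi_n-2\varepsilon/c$. For large $n$,
$$E_{n+1}\le(1-c\alpha_n)E_n+|\delta_n|+C|\alpha_{n+1}-\alpha_n|.$$
Lemma 2.2 gives $\max\{E_n,0\}\to0$. Hence $\limsup r_n\le2\varepsilon/c$. □

## 3. Main results

We begin with a sufficient condition. It contains (1.5), because $\rho\le\alpha/\eta$.

**Theorem 3.1.** *Let $F$ be Lipschitzian and strongly monotone, and let $V$ be Lipschitzian. If $\gamma\rho<\mu$, then $\gamma$ is admissible.*

*Proof.* Choose $N$ with $\sigma:=(\mu-\gamma\rho_N)\eta>0$. Constant strings in (2.2) show that $\mu F-\gamma V$ is $\sigma$-strongly monotone. So (1.4) has a unique solution $p$. Put $b=\gamma Vp-\mu Fp$ and
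$$q(y,y')=\langle\gamma(V(p+y)-Vp)-\mu(F(p+y')-Fp),y'\rangle.$$
By (2.2), the function
$$Q(v_0,\dots,v_N)=\sigma\|v_0\|^2+\frac1N\sum_{j<N}q(v_j,v_{j+1})$$
satisfies the hypotheses of Lemma 2.7. That lemma, with $\varepsilon=\sigma/2$, and (2.10) give $2q(y_n,y_{n+1})\preceq-\sigma\|y_n\|^2$. Since $\|FTx_n-Fx_{n+1}\|=o(\sqrt{m_n})$, we obtain
$$a_n:=2\langle h_n,y_{n+1}\rangle\preceq-\sigma\|y_n\|^2+2\langle b,y_n\rangle.\tag{3.1}$$

First we show that $\{x_n\}$ is bounded. By (3.1), $a_n\preceq-\sigma m_n/2+C_1$ for some $C_1>0$. With the corresponding $\Psi_n$, put
$$E_n=m_n+\alpha_n\Psi_n=(1+o(1))m_n.$$
For large $n$, (2.9) gives
$$\begin{aligned}E_{n+1}&\le\big(1-\sigma\alpha_n/4+C|\alpha_{n+1}-\alpha_n|\big)E_n+C_1\alpha_n\\&\le\big(1+C|\alpha_{n+1}-\alpha_n|\big)\max\{E_n,4C_1/\sigma\}.\end{aligned}$$
It follows from (1.3) that $r:=\sup\|y_n\|$ is finite.

Next we show that $\langle b,y_n\rangle\preceq\varepsilon$ for every $\varepsilon>0$. By (1.4), weak compactness and Lemma 2.1, there is $\delta>0$ such that
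$$\|x-p\|\le r,\quad\|x-Tx\|\le\delta\quad\Longrightarrow\quad\langle b,x-p\rangle\le\varepsilon.$$
Fix an integer $M>4r^2/\delta^2$ and put $z_n=\frac1M\sum_{j<M}x_{n+j}$. For $j<M$,
$$\|x_{n+j+1}-Tz_n\|^2\le\|x_{n+j}-z_n\|^2+o(1).$$
On the other hand,
$$\frac1M\sum_{j<M}\|x_{n+j}-Tz_n\|^2=\frac1M\sum_{j<M}\|x_{n+j}-z_n\|^2+\|z_n-Tz_n\|^2.$$
Together these give $\|z_n-Tz_n\|^2\le4r^2/M+o(1)$. Hence $\langle b,z_n-p\rangle\le\varepsilon$ for large $n$, and (2.10) proves the claim.

Finally, (2.9), (3.1) and Lemma 2.8 give $x_n\to p$. Therefore $u_n=Ux_n\to Up=p$. □

The next lemma provides divergent examples.

**Lemma 3.2.** *Let $p\in H$, let $E\neq\{0\}$ be a finite-dimensional subspace with orthogonal projection $P$, and let $R$ be an orthogonal operator on $E$ with $R^N=I$. For $y\in E$ put*
$$D(y)=\frac1N\sum_{j=0}^{N-1}\langle\gamma V(p+R^jy)-\mu F(p+R^{j+1}y),R^{j+1}y\rangle.$$
*Suppose that for some $r>0$ we have $D(y)>0$ whenever $\|y\|=r$, and also whenever $Ry=y$ and $\|y\|\ge r$. Take*
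$$Tx=p+RP(x-p),\qquad\alpha_n=\frac1{n+n_0},\qquad x_0\in p+E,\quad\|x_0-p\|=r.$$
*If $n_0$ is large enough, then $\{x_n\}$ does not converge weakly.*

*Proof.* In this proof let $y_n=P(x_n-p)$ and $\xi_n=(I-P)(x_n-p)$. Then
$$y_{n+1}=Ry_n+\alpha_nPh_n,\qquad\xi_{n+1}=\alpha_n(I-P)h_n,$$
and $\|h_n\|\le C_0(1+\|y_n\|+\|\xi_n\|)$. Assume that $4C_0\alpha_0\le1$. If $\|\xi_n\|\le1+\|y_n\|$, then
$$1+\|y_{n+1}\|\ge(1-2C_0\alpha_n)(1+\|y_n\|),\qquad\|\xi_{n+1}\|\le4C_0\alpha_n(1+\|y_{n+1}\|).\tag{3.2}$$
By induction, (3.2) holds for all $n$.

By compactness, there are $c>0$ and $r'\in(0,r)$ such that $D(y)\ge c$ for $r'\le\|y\|\le r$. Suppose that $y_n$ lies in this shell. For $0\le j\le N$ we then have $x_{n+j}=p+R^jy_n+O(\alpha_n)$ and $\alpha_{n+j}=\alpha_n+O(\alpha_n^2)$, with constants independent of $n$ and $n_0$. For large $n_0$ this gives
$$\|y_{n+N}\|^2=\|y_n\|^2+2N\alpha_nD(y_n)+O(\alpha_n^2)\ge\|y_n\|^2.$$
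If instead $\|y_n\|>r$, then (3.2) gives $\|y_{n+N}\|\ge r'$ for large $n_0$. Therefore $\|y_{jN}\|\ge r'$ for all $j$.

Suppose that $\{x_n\}$ converges weakly. Then it is bounded, $\xi_n\to0$, and $y_n\to y$, where $Ry=y$ and $\|y\|\ge r'$. Thus $D(y)>0$ and
$$\|y_{n+1}\|^2-\|y_n\|^2=2\alpha_n(D(y)+o(1)).$$
This contradicts $\sum\alpha_n=\infty$. □

**Theorem 3.3.** *Let $F$ and $V$ be affine, and let $w$ be given by (2.3).*

(i) *If $\gamma w<\mu$, then $\gamma$ is admissible.*

(ii) *If $\gamma w>\mu$, then (1.2) fails to converge weakly for some affine $S$ and some $x_0$, with $U=I$ and $\alpha_n=1/(n+n_0)$ for all large $n_0$.*

(iii) *Every admissible $\gamma$ satisfies $\gamma\alpha\le2\mu k$. If $\dim H\ge2$, every number in $[0,2)$ is the Lipschitz constant of an admissible linear mapping $f$.*

*Proof.* (i) By Theorem 3.1 it suffices to show that $\rho\le w$. Take a stationary string with $\|y_0\|=1$, let $z=z(t)$ be as in Lemma 2.5, and put
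$$X(t)=\operatorname{Re}\big(e^{-it}\langle V_0z,z\rangle\big)-w\operatorname{Re}\langle F_0z,z\rangle.$$
Applying (2.3) to the real and imaginary parts of $z$, we get
$$X(t)\le\alpha|\sin t|\,\|z\|^2.\tag{3.3}$$

For a second estimate, put $z\ne0$ in the form (2.6). This changes neither $\langle V_0z,z\rangle$ nor $\langle F_0z,z\rangle$. The vector $z'=(\|y\|/\|x\|)x+iy$ satisfies
$$[z',z']=0,\qquad\|z'\|\le\|z\|,\qquad\|z\|\,\|z-z'\|\le|[z,z]|.$$
Since $|\langle V_0z',z'\rangle|\le w\operatorname{Re}\langle F_0z',z'\rangle$, we obtain
$$X(t)\le2(\alpha+wk)\,|[z,z]|.\tag{3.4}$$

Taking the geometric mean of the bounds (3.3) and (3.4) and using (2.7), we find that $X(t)\le C\|z\|^{3/2}$. By Hölder's inequality and Parseval's identity,
$$\sum_{j=0}^{N-1}\langle V_0y_j,y_{j+1}\rangle-w\sum_{j=1}^N\langle F_0y_j,y_j\rangle\le\alpha+\int X\le\alpha+CN^{3/4}.$$
The second sum is at least $\eta N$. Hence $\rho_N\le w+O(N^{-1/4})$.

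(ii) Choose a unit vector $z$ allowed in (2.3) with $\gamma|\langle V_0z,z\rangle|>\mu\operatorname{Re}\langle F_0z,z\rangle$. We apply Lemma 3.2 with $p=0$.

If $z\in H$, take $E=\mathbb Rz$ and $R=\pm I$, with the sign of $\langle V_0z,z\rangle$. If $[z,z]=0$, take the plane in (2.4) and let $R$ be multiplication by a root of unity $\zeta\ne\pm1$ such that
$$\gamma\operatorname{Re}\big(\bar\zeta\langle V_0z,z\rangle\big)>\mu\operatorname{Re}\langle F_0z,z\rangle.$$
In both cases, using (2.5) in the second, $D(y)\ge c\|y\|^2-C\|y\|$ with $c>0$. So the lemma applies with large $r$.

(iii) We claim that $w\ge\alpha/(2k)$. This is clear in dimension one. Otherwise take a unit vector $v$, and compress $V_0$ to a plane containing $v$ and $V_0v$. In the notation of (2.4), $|a|+|b|\ge\|V_0v\|$, while
$$kw\ge\max\{|a|,\ |\operatorname{Re}a|+|b|\}\ge\tfrac12\|V_0v\|.$$
This proves the claim, and (ii) gives the bound.

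For orthonormal $v_1,v_2$, the mapping $f(x)=\ell\langle x,v_1\rangle v_2$ has norm $\ell$ and satisfies $|\langle fz,z\rangle|\le\frac\ell2\|z\|^2$ on $H_{\mathbb C}$. By (i), it is admissible for $0\le\ell<2$. □

We now turn to arbitrary Lipschitzian operators.

**Theorem 3.4.** *Let $\dim H\ge2$ and $\gamma\alpha>3\mu k$. Then (1.2) fails to converge weakly for some affine $S$ with a single fixed point and some $x_0$, with $U=I$ and $\alpha_n=1/(n+n_0)$ for all large $n_0$.*

*Proof.* Put $\kappa=\mu k/\gamma$. Choose $x,x'$ with $\|Vx-Vx'\|>3\kappa\|x-x'\|$, and a plane $E_0$ containing $x-x'$ and $Vx-Vx'$. The mapping $y\mapsto P_{E_0}V(x'+y)$ of $E_0$ has Lipschitz constant greater than $3\kappa$. By Rademacher's theorem this constant is the essential supremum of the norm of the derivative. So at some $y^*\in E_0$ there is a derivative
$$Gy=ay+b\bar y,\qquad|a|+|b|>3\kappa.$$
Put $p=x'+y^*$.

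If $|a|>\kappa$, take $E=E_0$. Let $R$ be multiplication by a root of unity $\zeta\ne\pm1$ with $\theta:=\operatorname{Re}(a\bar\zeta)>\kappa$.

If $|a|\le\kappa$, then $\theta:=|b|-\operatorname{Re}a>3\kappa-2|a|\ge\kappa$. Take a line $E\subset E_0$ on which $\langle Gy,y\rangle=-\theta\|y\|^2$, and put $R=-I$.

In both cases $R$ has no nonzero fixed vector and $\sum_{j<N}R^j=0$. Hence the constant terms $Vp$ and $Fp$ contribute nothing to $D$, and
$$D(y)\ge(\gamma\theta-\mu k)\|y\|^2+o(\|y\|^2)\qquad(y\to0).$$
Lemma 3.2 applies with small $r$. □

**Theorem 3.5.** *Let $\dim H\ge2$ and $0<c<1$. There is an admissible mapping $f:H\to H$ with Lipschitz constant at least $3c$. Hence the constant $3$ in Theorem 3.4 cannot be lowered, even for $F=I$.*

*Proof.* Fix a unit vector $v$, and put $\delta=(1-c)/8$ and $c'=c+4\delta<1$. Define
$$\theta(t)=\max\{-\delta,\min\{t,\delta\}\},\qquad\chi(t)=\max\{0,\min\{1,2-t\}\},$$
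$$\psi(x)=4c\,\chi(\|x\|)\,\theta(\langle x,v\rangle),\qquad f(x)=-cx+(\psi(x)-M)v,$$
where $M\ge1$ is chosen below. For any $x,y$ there is $m\in[0,1]$ such that
$$|\psi(x)-\psi(y)-4cm\langle x-y,v\rangle|\le4\delta\|x-y\|.\tag{3.5}$$
So $f$ is Lipschitzian. Since $f(\delta v)-f(0)=3c\delta v$, its Lipschitz constant is at least $3c$.

First we show that (1.4) has a unique solution. As $|\psi|\le1/2$, the function $\kappa=M/(M-\psi)$ takes values in $[2/3,2]$. Put
$$G(x)=\kappa(x)(x-f(x))=(1+c)x+Mv+\frac{(1+c)\psi(x)}{M-\psi(x)}\,x.$$
The last term vanishes for $\|x\|\ge2$ and has Lipschitz constant $O(1/M)$. Fix $M$ so that this constant is at most $c$. Then $G$ is Lipschitzian and $1$-strongly monotone. Since $\kappa>0$, the variational inequalities for $G$ and for $I-f$ on $\Omega$ have the same unique solution $p$.

The iterates are bounded, because $\|f(x)-p\|\le c\|x-p\|+C$ gives
$$\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\ C/(1-c)\}.$$

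Next we show that $d_n=x_{n+1}-x_n$ tends to zero. Put $r_n=\|d_n\|^2$. By (1.1),
$$d_{n+1}=\alpha_n(f(x_{n+1})-f(x_n))+(1-\alpha_n)(Tx_{n+1}-Tx_n)+O(|\alpha_{n+1}-\alpha_n|).$$
Taking the inner product with $2d_{n+1}$, we get
$$r_{n+1}\le r_n+\alpha_n\big(2\langle f(x_{n+1})-f(x_n),d_{n+1}\rangle-r_n-r_{n+1}\big)+C|\alpha_{n+1}-\alpha_n|.\tag{3.6}$$
Put
$$g_n=\langle x_{n+2}-x_n,v\rangle^2-\tfrac12\|x_{n+2}-x_n\|^2.$$
We have $4mst\le(s+t)^2$ for all real $s,t$ and $m\in[0,1]$. Hence (3.5) gives
$$\begin{aligned}2\langle f(x_{n+1})-f(x_n),d_{n+1}\rangle&\le-2c\langle d_n,d_{n+1}\rangle+2c\langle d_n+d_{n+1},v\rangle^2+4\delta(r_n+r_{n+1})\\&=2cg_n+c'(r_n+r_{n+1}).\end{aligned}\tag{3.7}$$
By homogeneity, (2.8) holds for every stationary string with right side $20\sqrt N\|y_0\|^2$. Lemma 2.7 and (2.10) therefore give, for every $N\ge2$,
$$g_n\preceq\frac{21\sqrt N}{N-1}\,\|x_n-p\|^2.$$
Thus $g_n\preceq\varepsilon$ for every $\varepsilon>0$. Now (3.6), (3.7) and Lemma 2.8 show that $r_n\to0$. Consequently $x_n-Tx_n\to0$.

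Finally, put $y_n=x_n-p$. Lemma 2.1 and the variational inequality give $\liminf\langle Gp,y_n\rangle\ge0$. So
$$\langle x_n-f(x_n),y_n\rangle\ge\frac{\|y_n\|^2+\langle Gp,y_n\rangle}{\kappa(x_n)}\ge\tfrac12\|y_n\|^2-o(1).$$
It follows that $2\langle h_n,y_{n+1}\rangle\le-\|y_n\|^2+o(1)$. By (2.9) and Lemma 2.8, $x_n\to p$, and then $u_n\to p$. □

For $c>1/3$, the derivative at $0$ of this admissible mapping is not admissible, by Theorem 3.3(ii). The opposite situation also occurs.

**Example 3.6.** In $\mathbb R^3$ let $U=I$, and let $S$ be the cyclic shift $Se_j=e_{j+1}$. Choose a smooth function $\varphi$ with $\varphi(0)=1$ and $\|\nabla\varphi\|\le3/2$, supported in the open ball of radius $1/\sqrt2$. For $0<t<1$ put
$$f(x)=(1-t)Sx+t\sum_{j=1}^3\varphi(x-e_j)e_{j+1}.$$
The three summands have disjoint supports, and $f(e_j)=Se_j$. So (1.1), started at $e_1$, has period three for every choice of steps.

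For a unit vector $z\in\mathbb C^3$ and any $x$,
$$|\langle f'(x)z,z\rangle|\le(1-t)|\langle Sz,z\rangle|+\tfrac32t\max_j|z_j|.$$
If $\max|z_j|\le3/5$, this is at most $1-t/10$. The compact set of unit vectors with $\max|z_j|\ge3/5$ contains no eigenvector of $S$, since unit eigenvectors have $|z_j|=1/\sqrt3$. On that set $|\langle Sz,z\rangle|$ is bounded away from $1$. So for small $t$ every derivative $f'(x)$ is admissible, although $f$ is not.

## 4. An extension to the critical value

In this section $H$ is a complex Hilbert space with inner product $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot,\cdot)$. The operators $F$ and $V$ are affine, with complex-linear parts $F_0$ and $V_0$. The problem data are still arbitrary. In this case
$$w=\sup_{0\ne x\in H}\frac{|(V_0x,x)|}{\operatorname{Re}(F_0x,x)}.\tag{4.1}$$
The planes $\mathbb Cx$ show that $w$ is at least the right side. Conversely, let $J$ be multiplication by $i$ in $H$. For $z=x+iy\in H_{\mathbb C}$ and $x_\pm=x\pm Jy$, we have
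$$2\langle V_0z,z\rangle=(V_0x_+,x_+)+\overline{(V_0x_-,x_-)},$$
and likewise for $F_0$. This gives the reverse inequality.

The following lemma is a version of the quantum Zeno limit; compare [9].

**Lemma 4.1.** *Let $L$ be linear and nonexpansive, and let $P$ be the orthogonal projection onto $M=Fix(L)$. Suppose that $I-L$ is invertible on $M^\perp$. If $L_\delta=L+\delta Y+O(\delta^2)$, then for each $t>0$,*
$$PL_\delta^{\lfloor t/\delta\rfloor}\to e^{tPYP}P\quad\text{in operator norm as }\delta\downarrow0.$$

*Proof.* We have $PL=LP=P$. Choose a bounded operator $Z$ with $Z(I-L)=PY(I-P)$. Then
$$(P+\delta Z)L_\delta=(I+\delta PYP)(P+\delta Z)+O(\delta^2).$$
Both $L_\delta$ and $I+\delta PYP$ have norm at most $1+O(\delta)$. Applying this identity $\lfloor t/\delta\rfloor$ times therefore leaves an error $O(\delta)$. □

**Theorem 4.2.** *For complex-affine $F$ and $V$, the parameter $\gamma$ is admissible if and only if $\gamma w<\mu$. In particular, a complex-affine $f$ is admissible if and only if its linear part has numerical radius less than $1$.*

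*Proof.* By Theorem 3.3, only the case $\gamma w=\mu$ remains. Take a maximizing sequence of unit vectors $z_j$ in (4.1). After passing to a subsequence, there are $|\zeta|=1$ and $\omega\in\mathbb R$ such that $X=\bar\zeta\gamma V_0-\mu F_0$ satisfies
$$X+X^*\le0,\qquad(Xz_j,z_j)\to i\omega.$$

We take $U=I$ and $S=\zeta L$, with $L$ linear and nonexpansive. The difference of two orbits of (1.2) is $\zeta^na_n$, where
$$a_{n+1}=\big(L+\alpha_n(\bar\zeta\gamma V_0-\mu F_0L)\big)a_n.\tag{4.2}$$
It suffices to choose $L$, $a_0$ and steps (1.3) so that $a_n\not\to0$. Then the two orbits cannot have the same strong limit.

Suppose first that $\operatorname{Re}(Xz,z)=0$ for some unit vector $z$. Let $L=P$ be the projection onto $\mathbb Cz$, and let $a_0=z$. By Lemma 4.1, a block of $m$ steps of size $1/m$ changes $\|Pa_n\|$ arbitrarily little when $m$ is large. Blocks with sufficiently rapidly increasing $m$ satisfy (1.3) and keep $\|Pa_n\|>1/2$ at their ends.

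We may now assume that $\operatorname{Re}(Xx,x)<0$ for all $x\ne0$. Since $(X+X^*)z_j\to0$, we have $z_j\rightharpoonup0$. Construct orthonormal vectors $f_m$ inductively, by projecting a sufficiently late $z_j$ onto $\{f_l,Xf_l,X^*f_l:l<m\}^\perp$ and normalizing. We can arrange that $(Xf_m,f_m)\to i\omega$. The compression of $X-i\omega I$ to $M_0=\overline{\operatorname{span}}\{f_m\}$ is then diagonal and compact.

Start with $L=P_{M_0}$ and $a_0=f_1$. We alternately modify $L$ and append a block of steps. Suppose that the steps before time $n$ have been chosen and that:

* $M=Fix(L)$ is an infinite-dimensional subspace of $M_0$;
* $I-L$ is invertible on $M^\perp$;
* $\|Pa_n\|>1/2$, where $P=P_M$.

The compression $K$ of $X-i\omega I$ to $M$ is compact and dissipative. Its adjoint is injective, so its range is dense in $M$.

Put $v_0=Pa_n/\|Pa_n\|$. Choose $s>0$ with $(1-12s)\|Pa_n\|>1/2$, and put $s'=\sqrt{1-s^2}$. Then choose, in this order, $g\in M$, $\nu\ge1$ and orthonormal $v_1,v_2\in M\cap v_0^\perp$ such that
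$$\|Kg-v_0\|\le s^2,\qquad\|g\|\le\nu s^2,\qquad\nu(\|Kv_1\|+\|Kv_2\|)\le s^2.$$
Let $v=s'v_0-sv_2$, and define the skew-adjoint operator
$$Wx=(x,v)v_1-(x,v_1)v.$$
We have $e^{\pi W/2}v=v_1$ and $\|v-v_0\|\le2s$. So for some small $\nu_0>0$,
$$\|e^{\pi(W+\nu_0K)/2}v_0-v_1\|\le3s.\tag{4.3}$$

Next consider
$$\phi(t)=\cos(st)v_1+\sin(st)v_2+\nu^{-1}s'\cos(st)g.$$
Using $Wv_1=sv_2-s'v_0$ and $Wv_2=-sv_1$, we find
$$\begin{aligned}(W+\nu K)\phi-\phi'={}&s'\cos(st)(Kg-v_0)+\nu K\big(\cos(st)v_1+\sin(st)v_2\big)\\&+\nu^{-1}s'\big(\cos(st)Wg+s\sin(st)g\big).\end{aligned}$$
This has norm at most $4s^2$. Put $t_1=\pi/(2s)$. Then $\phi(t_1)=v_2$ and $\|\phi(0)-v_1\|\le s^2$. Since $W+\nu K$ is dissipative,
$$\|e^{t_1(W+\nu K)}v_1-v_2\|\le4s^2t_1+s^2\le8s.\tag{4.4}$$
Let $P'$ be the projection onto $M'=M\cap\{v,v_1\}^\perp$. As $\|P'v_2\|=s'\ge1-s$, (4.3) and (4.4) give
$$\|P'e^{t_1(W+\nu K)}e^{\pi(W+\nu_0K)/2}v_0\|\ge1-12s.\tag{4.5}$$

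For small $\delta>0$, replace $L$ by $L'=Le^{\delta W}=L+\delta W+O(\delta^2)$. This operator is nonexpansive, $Fix(L')=M'$, and $I-L'$ is invertible on $(M')^\perp$. Append $\lfloor\pi/(2\delta)\rfloor$ steps of size $\delta\nu_0$, followed by $\lfloor t_1/\delta\rfloor$ steps of size $\delta\nu$. Let $n'$ be the new final time.

In these two phases, the first-order terms of (4.2), compressed to $M$, are $W+\nu_0(K+i\omega I)$ and $W+\nu(K+i\omega I)$. The terms containing $i\omega$ contribute only scalar factors of modulus one. The finitely many earlier iterates depend continuously on $L$. Hence Lemma 4.1 and (4.5) give $\|P'a_{n'}\|>1/2$ for small $\delta$, and the induction continues.

At stage $j$, take $\delta$ so small that the following also hold:

* $\|L'-L\|$ and the new steps are at most $2^{-j}$;
* the new steps sum to at least $1$, which is possible since $\nu t_1>1$;
* the iterates at the ends of all earlier blocks still have norm greater than $1/2$.

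The resulting steps satisfy (1.3). The operators converge in norm to a linear nonexpansive operator. For this limit, $\|a_n\|\ge1/2$ at the end of every block. □

**Remark 4.3.** Zhang and Xu also treat a strictly pseudo-contractive $S$, by replacing it with a nonexpansive relaxation $\omega I+(1-\omega)S$. Every admissible $\gamma$ can be used in that version as well.

Two questions are not settled here. One is the case $\gamma w=\mu$ for affine operators that are only real-linear. The other is an exact description of all admissible nonlinear pairs.
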